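# Exact parameter conditions for the $o(1/k^2)$ rate of the generalized accelerated forward-backward algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the accelerated forward-backward algorithm with step size at most $1/L$ and parameters satisfying $0\le\beta_k\le\alpha_k$ and $\alpha_k^2=\sum_{i\le k}\alpha_i-\sum_{i<k}\beta_i$. Ngai and Son proved the rate $o(1/k^2)$ in $\mathbb R^n$ when $\beta_k/\alpha_k$ stays in a compact subset of $(0,1)$. We prove that this rate holds for every solvable composite convex problem in Hilbert space if and only if $\liminf k^{-2}\sum_{i\le k}\beta_i>0$. In finite dimension, when $\alpha_k$ grows linearly, less is needed: for instance, $\limsup$ can replace $\liminf$. If moreover $\beta_k$ or $\beta_k/\alpha_k$ is monotone, the rate holds for all solvable finite-dimensional problems if and only if $\sum\beta_k/k^2=\infty$. Necessity is shown by an example in dimension $502$.

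**Key words:** convex optimization, forward-backward method, Nesterov acceleration, FISTA, convergence rate

**Mathematics Subject Classification:** 90C25, 65K05, 49M37

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space. We are concerned with the problem
$$\min\{F(x):=f(x)+\Phi(x):\ x\in\mathcal H\},\tag{1}$$
where $\Phi$ is proper, lower semicontinuous and convex, and $f$ is convex with an $L$-Lipschitz gradient on $\mathcal H$.

Nesterov's method [12] and FISTA [5] solve (1) at the rate $O(1/k^2)$. Their momentum is governed by a sequence $\{\alpha_k\}$ for which the defect
$$\beta_k=\alpha_k^2-\alpha_{k+1}^2+\alpha_{k+1}$$
vanishes. For the parameters of Chambolle and Dossal [7], whose defect is comparable to $\alpha_k$, Attouch and Peypouquet [2] obtained the rate $o(1/k^2)$. Attouch and Cabot [1] treated general sequences with $\beta_k\ge c\alpha_{k+1}$. Ngai and Son [13, Theorem 3] assumed
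$$c_1\alpha_k\le\beta_k\le c_2\alpha_k\quad\text{for all }k,\qquad 0<c_1,c_2<1.\tag{2}$$
They proved in $\mathbb R^n$ that the objective error is $o(1/k^2)$, that the steps are $o(1/k)$, and that the iterates converge.

Jang and Ryu [9] and Boţ, Fadili and Nguyen [6] have since proved weak convergence of the iterates without a positive defect. Strong convergence can fail [4]. For the Chambolle-Dossal parameters, $o(1/k^2)$ cannot be replaced by any prescribed faster rate [16]. For the continuous-time model with zero defect, Ryu [14] gave an example matching the $O(1/t^2)$ bound up to logarithms. To our knowledge, the general $o(1/k^2)$ theorems in the literature for this scheme all require a defect of order $\alpha_k$ at every late iteration.

This paper determines how much defect is needed. Let $0\le\beta_k\le\alpha_k$ and $B_k=\sum_{i\le k}\beta_i$.

- In Hilbert space, the condition $\liminf B_k/k^2>0$ is necessary and sufficient (Theorem 1). No regularity of $\{\beta_k\}$ is assumed, and the defect may vanish at most iterations.
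- In $\mathbb R^n$, with $\alpha_k$ growing linearly, a much weaker condition suffices (Theorem 2), while $\sum\beta_k/k^2=\infty$ is necessary if $n\ge502$ (Theorem 3). The two conditions coincide for monotone defects (Corollary 1).

For irregular defects in finite dimension a gap remains between these two conditions, and we have not tried to reduce the number $502$. We do not treat the non-Euclidean or uniformly convex variants in [13].

The main tool is the classical energy of [5,7], evaluated at the projection of the iterate onto a sublevel set of $F$. Energies involving the projection onto the solution set were used under growth conditions in [3].

We write $a\lesssim b$ for $a\le Cb$ with a constant $C$, and $a\asymp b$ if also $b\lesssim a$. Recall (see [11, Theorem 2.1.5]) that a convex function $\varphi$ with $\kappa^{-1}$-Lipschitz gradient satisfies
$$\varphi(u)\ge\varphi(y)+\langle\nabla\varphi(y),u-y\rangle+\tfrac\kappa2\|\nabla\varphi(u)-\nabla\varphi(y)\|^2,\tag{3}$$
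and that $\frac1{2\kappa}\|\cdot\|^2-\varphi$ is a function of the same kind.

## 2 Accelerated forward-backward algorithm and convergence rates in Hilbert space

### 2.1 Algorithm

Put $A_k=\sum_{i=0}^k\alpha_i$, $B_k=\sum_{i=0}^k\beta_i$ and $B_{-1}=0$. Two assumptions are in force throughout.

**(A1)** Problem (1) has a minimizer, with optimal value $F^*$, and $0<\kappa\le1/L$.

**(A2)** For all $k\ge0$, one has $\alpha_k>0$, $0\le\beta_k\le\alpha_k$ and $\alpha_k^2=A_k-B_{k-1}$.

A third is used only where stated.

**(A3)** $\liminf\alpha_k/k>0$.

**Algorithm 1.**

`Initialization:` Choose $y_0\in\mathcal H$ and put $x_{-1}=z_{-1}=y_0$.

`Repeat:` For $k=0,1,\dots$, with $\tau_k=1/\alpha_k$:

1. $y_k=(1-\tau_k)x_{k-1}+\tau_kz_{k-1}$.
2. $x_k=\operatorname{prox}_{\kappa\Phi}(y_k-\kappa\nabla f(y_k))$ and $G_k=(y_k-x_k)/\kappa$.
3. $z_k=z_{k-1}-\kappa\alpha_kG_k$.

*Remark 1.* (i) The iterates satisfy
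$$x_k=(1-\tau_k)x_{k-1}+\tau_kz_k,\qquad z_k-x_k=(\alpha_k-1)(x_k-x_{k-1}).\tag{4}$$
Thus Algorithm 1 is scheme (52) of [13], with the index of $x_k$ lowered by one. FISTA is the case $\beta_k\equiv0$.

(ii) Assumption (A2) describes exactly the nondecreasing sequences with $\alpha_0=1$ and $\alpha_{k+1}^2-\alpha_{k+1}\le\alpha_k^2$. The identity $(\alpha_{k+1}-\frac12)^2=\alpha_k^2-\beta_k+\frac14$ gives
$$\tfrac12(1-\beta_k/\alpha_k)\le\alpha_{k+1}-\alpha_k\le\tfrac12+\tfrac1{8\alpha_k}.\tag{5}$$
In particular $\alpha_k\le k+1$. Also, (2) implies (A3) and $B_k\gtrsim k^2$.

### 2.2 Convergence

Set $\theta_k=F(x_k)-F^*$ and
$$E_k(u)=\alpha_k^2\theta_k+\tfrac1{2\kappa}\|z_k-u\|^2,\qquad W_k=E_k(x_k).$$

**Theorem 1** *Assume (A1) and (A2).*

*(i) If*
$$\liminf_{k\to\infty}B_k/k^2>0,\tag{6}$$
*then*
$$F(x_k)-F^*=o(k^{-2})\qquad\text{and}\qquad\|x_k-x_{k-1}\|=o(k^{-1}).\tag{7}$$

*(ii) If (6) fails, there are a solvable problem on $\ell^2$, with $\Phi=0$ and $L=1/\kappa$, and an initial point for which $\limsup k^2\theta_k>0$.*

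For example, (i) applies when $\beta_k=\alpha_k/2$ at every hundredth iteration and $\beta_k=0$ otherwise. The proof uses three lemmas.

**Lemma 1** *For $k\ge1$ and $u\in\operatorname{dom}\Phi$,*
$$E_k(u)+\beta_{k-1}\theta_{k-1}\le E_{k-1}(u)+\alpha_k(F(u)-F^*).\tag{8}$$
*For a minimizer $x^*$ one has $E_k(x^*)\le\|y_0-x^*\|^2/(2\kappa)$, and $\{x_k\},\{z_k\},\{W_k\}$ are bounded. Under (A3), the numbers $\omega_k=k^2\theta_{k-1}+k^2\|G_k\|^2$ satisfy*
$$\sum_{k\ge1}\frac{\beta_{k-1}\omega_k}{k^2}<\infty,\qquad k^2\max\{\theta_{k-1},\theta_k\}\lesssim\omega_k+\sqrt{\omega_k}.\tag{9}$$

*Proof.* Put $R_k=G_k+\nabla f(x_k)-\nabla f(y_k)$. Apply (3) to $f$ at $(u,y_k)$ and to $\frac1{2\kappa}\|\cdot\|^2-f$ at $(x_k,y_k)$. Since $G_k-\nabla f(y_k)\in\partial\Phi(x_k)$, we get
$$F(x_k)\le F(u)+\langle G_k,y_k-u\rangle-\tfrac\kappa2\big(\|G_k\|^2+\|R_k\|^2+\|\nabla f(u)-\nabla f(y_k)\|^2\big).\tag{10}$$
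Add $\alpha_k$ times (10) to $\alpha_k^2-\alpha_k=\alpha_{k-1}^2-\beta_{k-1}$ times (10) written for $u=x_{k-1}$. The inner products and the term in $\|G_k\|^2$ sum to
$$\alpha_k\langle G_k,z_{k-1}-u\rangle-\tfrac\kappa2\alpha_k^2\|G_k\|^2=\tfrac1{2\kappa}\big(\|z_{k-1}-u\|^2-\|z_k-u\|^2\big).$$
This proves (8), even with $\kappa/2$ times
$$\alpha_k^2\|R_k\|^2+(\alpha_k^2-\alpha_k)\|\nabla f(x_{k-1})-\nabla f(y_k)\|^2+\alpha_k\|\nabla f(u)-\nabla f(y_k)\|^2\tag{11}$$
added on the left. For $k=0$, (10) gives $E_0(x^*)\le\|y_0-x^*\|^2/(2\kappa)$. The boundedness claims follow from (8) and (4).

Taking $u=x^*$ shows that $\beta_k\theta_k$ and (11) are summable. Now
$$G_k=R_k+[\nabla f(y_{k+1})-\nabla f(x_k)]+[\nabla f(x^*)-\nabla f(y_{k+1})]+[\nabla f(y_k)-\nabla f(x^*)].$$
Under (A3) it follows that $\sum k\|G_k\|^2<\infty$. As $\beta_{k-1}\le k$, the series in (9) converges. Finally, (10) gives $\theta_k\le\theta_{k-1}+\tau_k\|G_k\|\,\|z_{k-1}-x_{k-1}\|$, which yields the second part of (9). □

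The next lemma is the key estimate. It shows that $W_k$ loses a fixed proportion of its size whenever the error is small at a fixed proportion of the indices, however these are arranged.

**Lemma 2** *Let $I$ be a finite set of positive integers, with least element $m$ and greatest element $m'$. If $\theta_{k-1},\theta_k\le\varepsilon$ for all $k\in I$, then*
$$(W_{m'}-\varepsilon A_{m'})\Big(1+\sum_{k\in I\setminus\{m\}}\frac1{\alpha_k}\Big)\le W_m+\varepsilon A_{m'}.$$

*Proof.* Let $u_k$ be the projection of $x_k$ onto the closed convex set $\{F\le F^*+\varepsilon\}$, and put $d_k=u_k-u_{k-1}$. The standard properties of projections give $\langle x_k-u_k,d_k\rangle\ge0$ and $\langle x_k-x_{k-1},d_k\rangle\ge\|d_k\|^2$. By (4),
$$\|z_k-u_{k-1}\|^2-\|z_k-u_k\|^2=\|d_k\|^2+2\langle x_k-u_k,d_k\rangle+2(\alpha_k-1)\langle x_k-x_{k-1},d_k\rangle\ge\alpha_k\|d_k\|^2.$$
Together with (8) for $u=u_{k-1}$, this gives, for every $k\ge1$,
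$$E_k(u_k)+\frac{\alpha_k}{2\kappa}\|d_k\|^2\le E_{k-1}(u_{k-1})+\alpha_k\varepsilon.\tag{12}$$
For $k\in I$ we have $u_k=x_k$ and $u_{k-1}=x_{k-1}$. Hence $E_k(u_k)=W_k$, and (4) shows that $\frac{\alpha_k}{2\kappa}\|d_k\|^2\ge W_k/\alpha_k-\alpha_k\varepsilon$. Summing (12) over $(m,m']$ gives
$$W_{m'}+\sum_{k\in I\setminus\{m\}}W_k/\alpha_k\le W_m+2\varepsilon A_{m'}.$$
Summing it over $(k,m']$ gives $W_k\ge W_{m'}-\varepsilon A_{m'}$ for $k\in I$. Combine the two inequalities. □

For the counterexamples we take $\kappa=1$; the general case follows by replacing $f$ with $f/\kappa$. Writing $g_k=\nabla f(y_k)$, Algorithm 1 with $\Phi=0$ becomes
$$z_k=z_{k-1}-\alpha_kg_k,\qquad x_k=(1-\tau_k)x_{k-1}+\tau_kz_k,\qquad y_k=x_k+g_k.\tag{13}$$

**Lemma 3** *If $g_k\equiv g$ in (13), then $z_k=y_0-A_kg$ and $x_k=y_0-U_kg$, where $\{U_k\}$ is increasing and $0<U_k\le A_k$. Under (A3), $U_k=A_k/2+O(k+B_k)$.*

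*Proof.* We have $U_0=1$ and $U_k=(1-\tau_k)U_{k-1}+\tau_kA_k$, which gives the first assertions. Multiplying by $\alpha_k^2$ gives $\alpha_k^2U_k=(\alpha_{k-1}^2-\beta_{k-1})U_{k-1}+\alpha_kA_k$. By summation, $\alpha_k^2U_k=A_k^2/2+O(k^3+k^2B_k)$. Divide by $\alpha_k^2=A_k-B_{k-1}\asymp k^2$. □

*Proof of Theorem 1(i).* Since $B_k\le(k+1)\alpha_k$, assumption (A3) holds. By (6) and $B_k\lesssim k^2$, there is an integer $Q\ge2$ such that $\sum_{N<k\le QN}\beta_{k-1}\ge N^2$ for all large $N$. Let
$$D_N=\{k\in(N,QN]:\ \beta_{k-1}\ge k/(2Q^2)\}.$$
Indices outside $D_N$ contribute at most $N^2/2$ to the sum, and each term is at most $QN$. So $|D_N|\ge N/(2Q)$.

By (9), $\sum_{k\in D_N}\omega_k=o(N)$. Therefore $D_N$ has a subset $I_N$, containing at least half of its elements, such that
$$\max_{k\in I_N}\omega_k\to0,\qquad\sum_{k\in I_N}1/\alpha_k\ge1/(8Q^2).$$

Fix an integer $J\ge1$ and let $l\to\infty$. Put $N=\lfloor l/Q^J\rfloor$ and $I=\bigcup_{0\le i<J}I_{Q^iN}$. By (9), Lemma 2 applies with some $\varepsilon=o(l^{-2})$. For $m'=\max I\le l$, it gives
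$$\eta:=W_{m'}+\varepsilon A_l\le\frac{8Q^2}J\sup_kW_k+o(1).$$
By (8), $E_i(x_{m'})\le\eta$ for $m'\le i\le l$. Thus $\alpha_l^2\theta_l\le\eta$, and $z_{m'},\dots,z_l$ lie within distance $\sqrt{2\kappa\eta}$ of $x_{m'}$. By (4) so does $x_l$, whence $W_l\le5\eta$. As $J$ is arbitrary, $W_l\to0$. In view of (4), this is (7). □

*Proof of Theorem 1(ii).* Let $\{e_j\}_{j\ge1}$ be the canonical basis of $\ell^2$, and put
$$\psi_{j,\varepsilon}(r)=\int_0^r\min\{\varepsilon,2^{-j}\sigma_+\}\,d\sigma.$$
This function is convex, nonnegative, and zero for $r\le0$. Its derivative is $2^{-j}$-Lipschitz and equals $\varepsilon$ for $r\ge2^j\varepsilon$. Moreover $\psi_{j,\varepsilon}(r)\ge\varepsilon(r-2^j\varepsilon)$.

*Case 1: (A3) fails.* Since $A_k\le(k+1)\alpha_k$, we can choose $N_j$ with $N_j^2\ge4^jA_{N_j}$. Take
$$\varepsilon_j=\frac{2^{-j}}{4A_{N_j}},\qquad f(x)=\sum_j\psi_{0,\varepsilon_j}(\langle e_j,x\rangle),\qquad y_0=\sum_j2^{-j}e_j.$$
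Up to time $N_j$, the $j$th coordinates of $z_k$ and $x_k$ are at least $\frac342^{-j}$. Hence $N_j^2f(x_{N_j})\ge1/8$, while $\min f=0$.

*Case 2: (A3) holds.* We add successively weaker terms to the objective, a device also used by Morteza [10] for the subcritical flow. Here each new term approximately reflects $z_k$ in a hyperplane.

Let $p_j=(1+1/j)e_j$, $y_0=v_1=p_1$, $f_0=0$ and $\Omega_0=\ell^2$. We construct affine functions $h_j$ with unit gradients and numbers $0<\varepsilon_j\le2^{-j}$ such that
$$f_j=f_{j-1}+\psi_{j,\varepsilon_j}\circ h_j,\qquad\Omega_j=\Omega_{j-1}\cap\{h_j<0\}$$
have the following properties.

- (a) $\Omega_j$ contains $0$ and every $p_l$ with $l>j$.
- (b) In the run on $f_j$, $z_k$ is eventually equal to a point $v_{j+1}\in\Omega_j\cap\operatorname{span}\{e_1,\dots,e_{j+1}\}$ with $\|v_{j+1}\|>\|p_{j+2}\|$.
- (c) In that run, $A_{k_i}f_j(x_{k_i})>1/8$ at indices $k_1<\dots<k_j$, where $k_i$ is fixed at stage $i$.

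At stage $j$ put
$$\rho=\tfrac12\|v_j-p_{j+1}\|\ge\tfrac1{\sqrt2},\qquad w=\frac{v_j-p_{j+1}}{2\rho},\qquad h_j(x)=\Big\langle w,x-\frac{v_j+p_{j+1}}2\Big\rangle.$$
Then $h_j(p_{j+1})=-\rho$. For $l>j+1$ we have $h_j(p_l)=h_j(0)<0$, because $\|v_j\|>\|p_{j+1}\|$. This proves (a).

The segment $[v_j,p_{j+1}]$ lies in the open convex set $\Omega_{j-1}$, on which $f_{j-1}=0$. Take $\vartheta>0$ small. In the run on $f_{j-1}$ we have $x_k\to v_j$, so we can fix $k_*$ with $z_{k_*}=v_j$ and $\|x_{k_*}-v_j\|<\vartheta$. Let $\varepsilon_j=3\rho/A_N$, where $N\to\infty$ along a sequence with $B_N=o(N^2)$. On any fixed initial segment, the runs on $f_j$ and $f_{j-1}$ differ by $o(1)$. In particular, the earlier inequalities in (c) persist.

Suppose that the gradient equals $\varepsilon_jw$ at steps $k_*+1,\dots,k\le N$. Comparison with the solution in Lemma 3 that starts from $v_j$ gives, for large $N$,
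$$z_k=v_j-\varepsilon_jA_kw+o(1),\qquad x_k,\ y_{k+1}=v_j-\tfrac12\varepsilon_jA_kw+O(\vartheta),\tag{14}$$
with absolute constants. Thus $y_{k+1}\in\Omega_{j-1}$. By induction, (14) holds for $k_*\le k<k'$, where $k'$ is the first index after $k_*$ with $h_j(y_{k'})<2^j\varepsilon_j$.

It follows that $k'\le N$, $\varepsilon_jA_{k'}=2\rho+O(\vartheta)$ and $z_{k'}=p_{j+1}+O(\vartheta)$. Since $\varepsilon_j\asymp N^{-2}$, we also have
$$h_j(y_{k'+1})\le2^j\varepsilon_j-\tau_{k'+1}\rho/2<0.$$
Hence $y_{k'+1}$ and $z_{k'}$ lie in $\Omega_j$. All later gradients vanish, because the later iterates stay on the segment joining these two points. This proves (b), with $v_{j+1}=z_{k'}$.

Choose $k_j<k'$ with $\varepsilon_jA_{k_j}=\rho+o(1)$. By (14), $A_{k_j}f_j(x_{k_j})\ge\rho^2/2-O(\vartheta)>1/8$, which proves (c).

The limit $f=\lim f_j$ is convex, has a $1$-Lipschitz gradient, and satisfies $f\ge0=f(0)$. Since $\nabla f_j\to\nabla f$ uniformly, the run on $f$ satisfies $A_{k_i}f(x_{k_i})\ge1/8$ for every $i$. As $A_k\lesssim k^2$, the proof is complete. □

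## 3 Convergence rates in finite dimension

### 3.1 A sufficient condition

**Theorem 2** *Let $\mathcal H=\mathbb R^n$ and assume (A1)–(A3). Suppose that there are $\delta>0$ and numbers $\lambda_j\ge0$ with $\sum_j\lambda_j=\infty$ such that, for every $j$,*
$$\beta_k\ge\lambda_j2^j\quad\text{for at least }\delta2^j\text{ indices }k\in[2^j,2^{j+1}).\tag{15}$$
*Then (7) holds, and $\{x_k\}$ and $\{z_k\}$ converge to the same minimizer. The hypothesis is satisfied whenever $\limsup B_k/k^2>0$.*

*Proof.* We first recall the argument of [6,9]. For minimizers $u,u'$, the sequence $E_k(u)-E_k(u')$ converges by (8). Hence $\langle z_k,u-u'\rangle$ converges. By (4) and $\sum\tau_k=\infty$, so does $\langle x_k,u-u'\rangle$. All cluster points of the bounded sequence $\{x_k\}$ are minimizers, so they coincide, and $x_k\to x^*$. Consequently $W_k-E_k(x^*)\to0$, and $W_k$ has a limit $W\ge0$. (For the reduction of the little-o question to such a limit, see also [8].)

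Let $D_j$ be the set of integers $k+1$ with $k$ as in (15). By (9),
$$\sum_j\lambda_j\,2^{-j}\sum_{k\in D_j}\omega_k<\infty.$$
Thus $2^{-j}\sum_{k\in D_j}\omega_k\to0$ along a subsequence. Along it, choose $I_j\subset D_j$ with $|I_j|\ge\delta2^{j-1}$ and $\max_{I_j}\omega_k\to0$. Lemma 2 applies with $\varepsilon=o(4^{-j})$. Since $\alpha_k\le k+1$, passing to the limit gives $W(1+\delta/4)\le W$. Hence $W=0$, which proves (7) and $z_k\to x^*$.

If $\limsup B_k/k^2>0$, then for some $c>0$ the sum of $\beta_k$ over $[2^j,2^{j+1})$ exceeds $c4^j$ for infinitely many $j$. For these $j$, (15) holds with $\lambda_j=c/2$ and $\delta=c/4$, because $\beta_k\le2^{j+1}$ on that interval. Take $\lambda_j=0$ for the other $j$. □

### 3.2 A necessary condition

**Theorem 3** *Assume (A2), (A3) and $\sum_{k\ge1}\beta_k/k^2<\infty$. For every $n\ge502$ there are a solvable problem on $\mathbb R^n$, with $\Phi=0$ and $L=1/\kappa$, and an initial point for which $\limsup k^2\theta_k>0$.*

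We prescribe the vectors $g_k$ in (13), and then recover $f$ by standard convex interpolation (see [15]). The point $x_k$ moves like a bouncing ball which is occasionally deflected onto another axis, where gravity is weaker. Two further coordinates serve as a clock, which keeps the affine pieces of the objective from acting at the wrong times.

*Proof.* It suffices to treat $n=502$ and $\kappa=1$. Write $x=(u,s,t)\in\mathbb R^{500}\times\mathbb R\times\mathbb R$. Index the basis $e_j$ of $\mathbb R^{500}$ modulo $500$, and put $u^j=\langle e_j,u\rangle$. Let $v_k$ and $g_k^u$ be the $u$-parts of $z_k$ and $g_k$.

Fix $\gamma=1/100$ and a large integer $K$. Implied constants depend only on the parameter sequences, and $o(1)$ is uniform as $K\to\infty$.

The hypothesis gives $B_k=o(k^2)$. Also, $1-\tau_k=(\alpha_{k-1}^2-\beta_{k-1})/\alpha_k^2$ shows that $\tau_k-2\ln(\alpha_k/\alpha_{k-1})$ is absolutely summable. So for fixed $\nu\in(0,1]$ and large $k\le l$,
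$$\prod_{k<i\le l}(1-\nu\tau_i)\asymp(k/l)^{2\nu}.\tag{16}$$

If $g_i^u=g$ for $k<i\le l\le2k$, and $u_i,v_i$ are bounded there, then
$$u_l-u_k=\frac{A_l-A_k}{\alpha_k^2}\Big[\frac{v_k+v_l}2+O\Big(\|u_k\|+\frac{l-k}k+k\|g\|\Big)\Big].\tag{17}$$
To see this, start from $u_i-u_{i-1}=\tau_i(v_i-u_{i-1})$. Within the stated error, we may drop $u_{i-1}$, replace $\tau_i$ by $\alpha_i/\alpha_k^2$, and replace $v_i$ by $(v_{i-1}+v_i)/2$. The resulting trapezoidal sum is exact, since $v_i$ is affine in $A_i$.

*Step 1: the motion of $u$.* We divide the iterations into alternating *flights* and *turns*, and group the flights into *phases*.

Phase $0$ is a single flight. Start at $u_{-1}=e_0$ and take $g_k^u=\varepsilon_0e_0$ for $0\le k\le K$, where $\varepsilon_0=1/U_K$. By Lemma 3, $u_k^0\ge0$, $u_K=0$ and $v_K=-(1+o(1))e_0$.

Suppose that a flight of phase $j$ ends at time $a$, with
$$v_a=-Ve_j,\qquad\tfrac12\le V\le2,\qquad0\le u_a^j\lesssim1/a.\tag{18}$$
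If $j=0$ or $a\ge K_j^{1+\gamma/2}$, start a new phase: set $j'=j+1$, $K_{j'}=a$ and $\varepsilon_{j'}=a^{\gamma-2}$. Otherwise set $j'=j$. Note that
$$K_{j+500}\ge K_{j+1}^{11},\qquad\varepsilon_{j+500}\le\varepsilon_j,\tag{19}$$
because $(1+\gamma/2)^{499}>11$.

The turn occupies $(a,b]$, where $b=a+\lceil\sqrt a\,\rceil$. On it take
$$g_k^u=-\mu w,\qquad w=e_j+e_{j'},\qquad\mu=V/(A_b-A_a)\asymp a^{-3/2}.$$
Then $v_b=Ve_{j'}$ and $\langle w,v_a+v_b\rangle=0$.

A coordinate not in use has zero $v$-component and is multiplied by $1-\tau_k$ at each step. If it is left in $[-Ck^{-1/2},0]$, then by (16) it remains nonpositive and $O(k^{-1/2})$. By (19), it is $O(1/k)$ when next used. Inductively, (17) therefore gives $\|u_k\|\lesssim a^{-1/2}$ during the turn, and
$$\langle w,u_b-u_a\rangle=O(1/a),\qquad u_b^j<0<u_b^{j'}\ \text{ if }j'\ne j.\tag{20}$$

For the next flight, rename $j'$ as $j$ and take $g_k^u=\varepsilon_je_j$. The rule for changing phases ensures $b^{\gamma-2}\le\varepsilon_j\lesssim b^{2\gamma-2}$. While $v_l^j\ge-3V$, we have $l-b\lesssim1/(\varepsilon_jb)$, and (17) reads
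$$u_l^j-u_b^j=\frac{V-v_l^j}{\varepsilon_j\alpha_b^2}\Big[\frac{V+v_l^j}2+o(1)\Big].$$
Thus $u_l^j\ge u_b^j$ while $v_l^j\ge-V/2$, and $u_l^j<0$ once $v_l^j\le-2V$. Moreover,
$$\varepsilon_ju_l^j\gtrsim l^{-2}\quad\text{when }|v_l^j|\le V/2.\tag{21}$$
Such indices exist, since the increments of $v_l^j$ are $o(1)$.

End the flight at the time $a'$ preceding the first $l$ with $v_l^j\le0$ and $u_l^j<0$. Then $0\le u_{a'}^j\lesssim1/a'$ and
$$b^{1-2\gamma}\lesssim a'-b\lesssim b^{1-\gamma}.$$
In particular, an interval $[k,2k]$ meets $O(k^{2\gamma})$ turns.

It remains to control $V$. At step $k$ of a flight, the quantity $\frac12(v_k^j)^2+\varepsilon_j\alpha_k^2u_k^j$ changes by exactly
$$-\varepsilon_j\beta_{k-1}u_{k-1}^j-\tfrac12\varepsilon_j^2\alpha_k^2.$$
As $\varepsilon_j|u_k^j|\lesssim k^{-2}$, one flight changes $V^2$ by $O\big(b^{2\gamma-1/2}+\sum_{b\le k<a'}\beta_k/k^2\big)$. The total change is $O\big(K^{4\gamma-1/2}+\sum_{k\ge K}\beta_k/k^2\big)=o(1)$. So (18) is preserved for large $K$.

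With $\hat k=\max\{k,K\}$, we record the resulting bounds.

- Every coordinate of $u_k$ is at least $-C\hat k^{-1/2}$.
- $|u_k^j|\lesssim\hat k^{-1/2}$ unless $k$ is in a flight along $e_j$.
- In a flight of phase $j$, $\varepsilon_j\lesssim\hat k^{2\gamma-2}$. If $j\ge1$, also $|u_k^j|\lesssim k^{-\gamma}$.

*Step 2: the clock.* Put $\nu=\gamma/2$ and
$$q_k=\prod_{i=0}^k(1-\nu\tau_i)\asymp(1+k)^{-\gamma},\qquad\tilde q_k=c\prod_{i=0}^k(1-2\nu\tau_i).$$
Choose $c$ so that $\tilde q_k/q_k^2\to1$; then $\tilde q_k=q_k^2(1+O(1/k))$.

The scalar recursion (13), started at $q_{-1}=1$, produces $x_k=q_k$ for the gradients
$$\phi_0=\nu,\qquad\phi_k=\nu(1-\nu)\tau_{k-1}\tau_kq_{k-2}\quad(k\ge1).$$
These decrease strictly to $0$. Likewise $\tilde q_k$ is produced by gradients $\tilde\phi_k$ that decrease strictly to $0$.

Start $(s,t)$ at $(1,c)$, and let the $(s,t)$-part of $g_k$ be $(\phi_k,\tilde\phi_k)+r_k$. Here $r_k=0$ in flights. In turns, $r_k$ will be chosen with $\|r_k\|\lesssim k^{-7/4}$. For any such choice,
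$$\sum_{k\le i\le2k}\alpha_i\|r_i\|\lesssim k^{2\gamma-1/4}=k^{-23\gamma}.$$
By linearity, the $r_i$ contribute $\tau_kd_k$ to the $k$th increment of $(s,t)$, where $d_k=(1-\tau_{k-1})d_{k-1}-\alpha_kr_k$ and $d_k=0$ for $k\le K$. By (16), $\|d_k\|\lesssim k^{-23\gamma}$. Hence
$$s_k-s_{k-1}=q_k-q_{k-1}+O(k^{-1-23\gamma}),\qquad t_k-t_{k-1}=q_k^2-q_{k-1}^2+O(k^{-1-23\gamma}).\tag{22}$$
For large $K$, both sequences are therefore strictly decreasing and convergent.

Interpolate the points $(s_k,\phi_k)$ by a continuous nondecreasing function vanishing to the left of $\lim s_k$, and integrate it. Do the same for $(t_k,\tilde\phi_k)$ and add. This gives a convex function $\chi(x)=\chi_1(s)+\chi_2(t)\ge0$ with $\nabla\chi(x_k)=(0,\phi_k,\tilde\phi_k)$ and $\chi(x_k)\to0$. Put
$$\Delta_{kl}=\chi(x_l)-\chi(x_k)-\langle\nabla\chi(x_k),x_l-x_k\rangle\ge0.$$
With $m=1+\min\{k,l\}$, we claim that
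$$\Delta_{kl}\gtrsim m^{-2-8\gamma}\quad\text{if }|k-l|\ge2\text{ and }|k-l|\gtrsim m^{1-3\gamma}.\tag{23}$$
Take two consecutive index intervals of length $\asymp m^{1-3\gamma}$ between $k$ and $l$, starting at $\min\{k,l\}$. Across each, $\phi$ drops by $\gtrsim m^{-2-4\gamma}$ and $s$ drops by $\gtrsim m^{-4\gamma}$. Since $\chi_1'$ is monotone, $\Delta_{kl}$ is at least the drop of $\phi$ on one interval times the drop of $s$ on the other. This proves (23).

*Step 3: the affine pieces.* For $k$ in a flight of phase $j$, put $\Lambda_k(x)=\varepsilon_ju^j$. For $k$ in a turn $(a,b]$ from phase $j$ to phase $j'$, put $\Gamma(u)=\max\{\varepsilon_ju^j,\varepsilon_{j'}u^{j'}\}$ and $\Lambda_k=\Lambda$, where
$$\Lambda(x)=\Gamma(u_a)-\mu\big[\langle w,u-u_a\rangle+\eta(s-s_a)+a^{-1/4}P(x)\big],\tag{24}$$
$$P(x)=t-t_a-2q_a(s-s_a),\qquad|\eta|\le a^{-2/5}.$$
Let $r_k$ be the $(s,t)$-gradient of $\Lambda$. It is $O(a^{-7/4})$, as required. Thus $g_k=\nabla\Lambda_k+\nabla\chi(x_k)$ for all $k$.

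We choose $\eta$ one turn at a time. Let $T_l=(\Lambda(x_l)-\Gamma(u_l))/\mu$, so that $T_a=0$. By (22), $P(x_b)=O(a^{-1/2-23\gamma})$ and $s_a-s_b\asymp a^{-1/2-\gamma}$. Also, $\Gamma(u_a)$ and $\Gamma(u_b)$ are $O(a^{2\gamma-5/2})$. With (20), this gives, uniformly in $\eta$,
$$T_b=\eta(s_a-s_b)+O(a^{2\gamma-1}).$$
So $T_b$, which depends continuously on $\eta$, has opposite signs at $\eta=\pm a^{-2/5}$. Choose $\eta$ with $T_b=0$.

*Step 4: the interpolation inequalities.* We prove that
$$\Lambda_k(x_l)-\Lambda_l(x_l)\le\Delta_{kl}\qquad\text{for all }k,l\ge0.\tag{25}$$
This is clear when $k,l$ belong to the same flight.

*Pairs near one turn.* Suppose $k,l\in J_a:=\{i:|i-a|\le a^{1-3\gamma}\}$ for a turn $(a,b]$. The set $J_a$ lies within this turn and the two adjacent flights.

Put $\zeta_i=\langle w,v_i\rangle$. During the turn, $\zeta_i$ increases from $\zeta_a\le-\frac12$ to $\zeta_b=-\zeta_a$. In $J_a$, it equals $\zeta_a+o(1)$ before the turn and $\zeta_b+o(1)$ after it. The Lipschitz constant of $\Gamma$ is $o(\mu)$. Therefore (17) and (22) give
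$$T_{i'}-T_i=-\frac{A_{i'}-A_i}{\alpha_a^2}\Big[\frac{\zeta_i+\zeta_{i'}}2+o(1)\Big]$$
for $i\le i'$ in $J_a$, provided $g^u$ is constant on $(i,i']$.

Compare $T_l$ with $T_a=0$ when $\zeta_l\le0$, and with $T_b=0$ when $\zeta_l>0$. We find $T_l\ge0$ on $[a,b]$ and $T_l\le0$ on the rest of $J_a$. For $l\in J_a\setminus(a,b]$, the signs of the coordinates found in Step 1 give $\Lambda_l(x_l)=\Gamma(u_l)$. Hence, for all $k,l\in J_a$,
$$\Lambda_l(x_l)=\max\{\Lambda(x_l),\Gamma(u_l)\}\ge\Lambda_k(x_l).$$

*All other pairs.* The interval between $k$ and $l$ meets some turn $(a,b]$ and is not contained in $J_a$. So (23) applies, and for large $K$ it suffices to bound the left side of (25) above by $CK^{-\gamma}m^{-2-8\gamma}$. In particular, the bound $CM^{-2-9\gamma}$ suffices, where $M=\min\{\hat k,\hat l\}$.

Step 1 and the inequality $T_l\ge0$ in turns give $-\Lambda_l(x_l)\lesssim M^{2\gamma-5/2}$, which is small enough.

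Let $k$ belong to a flight of phase $j$. There are three cases.

- If $l$ is not in a flight along $e_j$, then $\Lambda_k(x_l)\lesssim M^{2\gamma-5/2}$.
- If $l$ is in such a flight, of phase $i\le j$, then $\varepsilon_j\le\varepsilon_i$. The left side of (25) equals $(\varepsilon_j-\varepsilon_i)u_l^j\lesssim M^{2\gamma-5/2}$.
- If $l$ is in such a flight, of phase $i>j$, then $l\ge M^{11}$ by (19). Hence $\Lambda_k(x_l)\lesssim M^{2\gamma-2}l^{-\gamma}\le M^{-2-9\gamma}$.

Now let $k$ belong to a turn $(a,b]$, so that $l\notin J_a$. If $l\le a^{2/3}$, boundedness of the trajectory gives
$$\Lambda_k(x_l)\lesssim a^{-3/2}\lesssim K^{-\gamma}m^{-2-8\gamma}.$$
If $l>a^{2/3}$, put $N=\min\{l,a\}$. Then $|q_l-q_a|\gtrsim N^{-4\gamma}$, and (22) gives
$$s_l-s_a=q_l-q_a+O(N^{-23\gamma}),\qquad P(x_l)=(q_l-q_a)^2+O(N^{-23\gamma}).$$
Thus $|\eta(s_l-s_a)|=o(a^{-1/4}P(x_l))$. Since $a^{-1/4}\ge N^{-3/8}$, the bracket in (24) at $x_l$ is at least
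$$c'N^{-3/8-8\gamma}-CN^{-1/2}>0$$
for some constant $c'>0$. Consequently $\Lambda_k(x_l)\le\Gamma(u_a)\lesssim M^{2\gamma-5/2}$. This completes the proof of (25).

*Step 5: the objective.* Define
$$\Psi(x)=\sup_k\{\Lambda_k(x_k)+\chi(x_k)+\langle g_k,x-x_k\rangle\}.$$
By (25), $\Psi(x_l)=\Lambda_l(x_l)+\chi(x_l)$ and $g_l\in\partial\Psi(x_l)$. The $g_k$ are bounded, so $\Psi$ is finite and Lipschitz. Since $x_l$ converges, $g_l\to0$ and $\Psi(x_l)\to0$, the function $\Psi$ attains its minimum, which is $0$.

The Moreau envelope $f(y)=\min_x\{\Psi(x)+\frac12\|x-y\|^2\}$ is convex, has a $1$-Lipschitz gradient, and attains the same minimum. It satisfies $\nabla f(x_k+g_k)=g_k$. Hence our sequence is the run of Algorithm 1 on $f$. Finally,
$$f(x_l)\ge\Psi(x_l)-\tfrac12\|g_l\|^2,$$
and $\|g_l\|\lesssim l^{2\gamma-2}$ in flights. By (21), $\limsup l^2f(x_l)>0$. □

**Corollary 1** *Assume (A2) and (A3), and let $\{\beta_k\}$ or $\{\beta_k/\alpha_k\}$ be monotone. Then $F(x_k)-F^*=o(k^{-2})$ for every finite-dimensional problem satisfying (A1) and every initial point if and only if*
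$$\sum_{k\ge1}\beta_k/k^2=\infty.$$

*Proof.* Necessity is Theorem 3. For sufficiency, let $\lambda_j=2^{-j}\min\{\beta_k:2^j\le k<2^{j+1}\}$. By monotonicity and $\alpha_k\asymp k$, the sum of $\beta_k/k^2$ over $[2^j,2^{j+1})$ is $O(\lambda_{j-1}+\lambda_{j+1})$. So $\sum\lambda_j=\infty$, and Theorem 2 applies with $\delta=1$. □

*Remark 2.* Take $\beta_k=\alpha_k/\ln^p(k+3)$ with $p>0$, so that (2) fails. By (5), $\alpha_k\sim k/2$. The bound $\theta_k\le\|y_0-x^*\|^2/(2\kappa\alpha_k^2)$ is therefore asymptotically that of FISTA. The rate $o(1/k^2)$ holds for all solvable finite-dimensional problems exactly when $p\le1$. For every $p>0$, it fails for some problem on $\ell^2$.
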